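\documentclass[11pt,twoside]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amssymb}

\newcommand{\xx}{{\bf x}}
\newcommand{\yy}{{\bf y}}
\newcommand{\EE}{{\mathbb E}}
\newcommand{\NN}{{\mathbb N}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\RR}{{\mathbb R}}
\newcommand{\XX}{{\mathbb X}}
\newcommand{\cC}{{\cal C}}
\newcommand{\cG}{{\cal G}}
\newcommand{\cK}{{\cal K}}
\newcommand{\cR}{{\cal R}}
\newcommand{\1}{{\bf 1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\renewcommand{\labelenumi}{(\roman{enumi})}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}

\begin{document}

\begin{center}
{\LARGE Posteriors at phase coexistence: a Dirichlet limit law for Gibbs models fitted to clustered patterns}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

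\begin{quote}
{\footnotesize ABSTRACT: This paper studies the posterior of a Gibbs model fitted to a large pattern that need not come from the model. Suppose that the observed statistics are a convex combination, with positive weights $\lambda_i$, of those of affinely independent coexisting phases. If the limiting likelihood has a unique maximum and a finite window contains one phase at a time, then the posterior law of the phase probabilities converges to the Dirichlet law with parameters $\lambda_i$. We verify these conditions for the area-interaction process in dimension $d\geq2$, with the area clipped to a cubic window, and for all sufficiently clustered data in a sense made precise. The posterior then concentrates on the liquid--vapour curve. It is Gaussian along the curve. Across the curve, its width is the inverse of the volume and its shape is given by the generalised arcsine law. No parameter value reproduces the observed statistics, except with a probability exponentially small in the surface of the window, and this obstructs ABC methods and local auxiliary samplers. The Dirichlet limit is also proved in the ordered coexistence region of the planar Potts model and of the autologistic model, and on the transition curve of the edge--triangle random graph model.}
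\end{quote}

\section{Introduction}

A Gibbs model is often fitted to a spatial pattern in order to describe it, without any belief that the model generated it. The analysis of a galaxy catalogue by Stoica, Philippe, Gregori and Mateu~\cite{Shadow} is a good example. They sample the posterior of an area-interaction process with their ABC Shadow algorithm. They read it as a measure of the strength of clustering, and as pointing to a model whose realisations have statistics close to the observed ones. The present paper asks what such a posterior looks like when the window is large, and whether the second reading is justified.

Let $W$ be a window of side $L$ and volume $V$. The models considered here are exponential families
\begin{equation}
p(\yy|\theta)=\exp[\la\theta,t(\yy)\ra-\psi_L(\theta)],\qquad\theta\in\Theta,
\label{model}
\end{equation}
where $\Theta$ is an open convex subset of a Euclidean space, $t$ is the vector of sufficient statistics and $e^{\psi_L}$ is the normalising constant. A random pattern with this density is denoted by $\XX$, and its law by $\PP_\theta$. We assume that $V\to\infty$ and that $\psi_L/V$ converges on $\Theta$ to a finite function $\psi$, the pressure.

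The data are any sequence of patterns $\yy=\yy_L$ such that
\begin{equation}
t(\yy)/V\longrightarrow\tau .
\label{data}
\end{equation}
The posterior is $p(\theta|\yy)\propto e^{\ell_L(\theta)}p(\theta)$, with $\ell_L(\theta)=\la\theta,t(\yy)\ra-\psi_L(\theta)$. It concentrates at the maximiser $\theta^*$ of $\la\theta,\tau\ra-\psi(\theta)$, if this maximiser is unique. Throughout, the prior $p(\theta)$ is a probability density that is continuous and positive at $\theta^*$.

The pressure fails to be differentiable only on a null set of parameters, the first-order phase transitions. It is tempting to ignore this set. However, $\theta^*$ is selected by the data, and a whole segment or simplex of values of $\tau$ selects the same transition point. A curve of transitions may therefore attract an open set of data.

The aim of this paper is to find the limit of the posterior for such data. The result that replaces the Bernstein--von Mises theorem is a Dirichlet law of total mass one. For the area-interaction process, it governs nearly all the possible data with a large number of points per unit of covered area.

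Section~2 recalls earlier work. Section~3 states the general limit theorem and its two conditions. Section~4 verifies them for the area-interaction process, derives the consequences for simulation algorithms, and then treats lattice fields and random graphs. Conclusions follow, and all the proofs are collected in the Appendix.

\section{Posterior distributions in large windows}

\subsection{Regular situation: Gaussian limits}

If $\ell_L$ is asymptotically quadratic at scale $V^{-1/2}$, the posterior is asymptotically Gaussian. This remains true under misspecification~\cite{KV}. For Gibbs point processes, the quadratic expansion is classical under weak dependence~\cite{Mase}, whereas the maximum likelihood estimator is consistent without such an assumption~\cite{DL}. The possibility of other rates and limits at a phase transition is raised in~\cite{Der}. For the Curie--Weiss model, with data drawn from the model, non-standard limits of the estimator are obtained in~\cite{CG}.

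\subsection{Singular situation: phase coexistence}

The area-interaction process~\cite{BL} is a marginal of the Widom--Rowlinson model~\cite{WR}. Its phase transition was proved by Ruelle~\cite{Ruelle}; see~\cite{BKL,DH} for its phase diagram and~\cite{DR} for related interactions. Georgii~\cite{Geo} warned that simulations at the transition may look like either phase.

In a finite volume, a first-order transition is rounded over a parameter range of order $1/V$, in which the normalising constant behaves like a sum of exponentials. This is the finite-size scaling theory of Borgs and Koteck\'y~\cite{BK}, and it is the mechanism behind our limit law.

The tendency of fitted models to be degenerate or nearly critical has also been noticed, for unstable pair potentials~\cite{GW}, for random graphs~\cite{Han,CD} and for spin models~\cite{MM}. We are not aware of an earlier limit theorem for the posterior when the data lie between the phases.

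\section{Dirichlet limit law}

\subsection{One phase at a time}

Let $\tau_1,\ldots,\tau_q$, with $q\geq2$, be affinely independent vectors. They stand for the statistics per unit volume of $q$ phases. Suppose that the limit in~\eqref{data} is
\begin{equation*}
\tau=\lambda_1\tau_1+\cdots+\lambda_q\tau_q,\qquad\lambda_i>0,\quad\sum_i\lambda_i=1 .
\end{equation*}
Let $H$ be the linear span of the differences $\tau_i-\tau_j$. The {\it phase probability} $\pi_i(\theta)$ is the $\PP_\theta$-probability that $\tau_i$ is the nearest of these vectors to $t(\XX)/V$, ties being broken by the index. A sequence $\theta_L$ is called {\it pure} if the distance from $t(\XX)/V$ to $\{\tau_1,\ldots,\tau_q\}$ tends to zero in $\PP_{\theta_L}$-probability. The two conditions are the following.
\begin{itemize}
\item[(A)] The function $\la\theta,\tau\ra-\psi(\theta)$ has a unique maximiser $\theta^*\in\Theta$.
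\item[(B)] For each sequence $\theta'_L\to\theta^*$ there is a pure sequence $\theta_L\to\theta^*$ such that $\theta_L-\theta'_L\in H$ and $\liminf_L\pi_i(\theta_L)>0$ for all $i$.
\end{itemize}

\begin{thm}
\label{thmDir}
Assume~\eqref{data}, (A) and (B). As $L\to\infty$:
\begin{enumerate}
\item The posterior law of $(\pi_1(\theta),\ldots,\pi_q(\theta))$ converges weakly to the Dirichlet law with parameters $(\lambda_1,\ldots,\lambda_q)$.
\item The posterior predictive law of $t(\XX)/V$ converges weakly to $\sum_i\lambda_i\delta_{\tau_i}$.
\item Let $x$ be the projection of $\theta$ on $H^\perp$. There are functions $\bar\theta_L$ such that $V|\theta-\bar\theta_L(x)|$ is tight under the posterior.
\end{enumerate}
Under (A), condition (B) holds as soon as every sequence $\theta_L\to\theta^*$ is pure.
\end{thm}

No symmetry between the phases and no expansion of $\psi_L$ are assumed. The data locate $\theta$ to within $1/V$ in $q-1$ directions. Yet they never settle which phase the fitted model prefers. For $q=2$ the limit is the generalised arcsine law ${\rm Beta}(\lambda_1,1-\lambda_1)$.

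\subsection{Windows containing several phases}

Condition (B) may fail if the boundary forces two phases to share the window. The posterior is then still narrower than in the regular situation.

\begin{prop}
\label{propGen}
Let $V=L^d$ with $d\geq2$. Let the prior be uniform on a compact convex body in $\Theta$, on which $|\psi_L/V-\psi|\leq C/L$. Suppose that $\psi$ has two subgradients $\tau_-$ and $\tau_-+e$ at a point $\theta^*$ of this body. Denote by $\EE^\lambda$ and ${\rm Var}^\lambda$ the posterior moments for $t(\yy)/V=\tau_-+\lambda e$. For each $\lambda_0\in(0,1/2)$,
\begin{equation*}
\sup_{\lambda_0\leq\lambda\leq1-\lambda_0}\EE^\lambda|\la e,\theta-\theta^*\ra|=O\Big(\frac1L\Big),
\qquad
\int_{\lambda_0}^{1-\lambda_0}{\rm Var}^\lambda\la e,\theta\ra\,d\lambda=O\Big(\frac1{LV}\Big).
\end{equation*}
\end{prop}

\section{Applications}

\subsection{Area-interaction patterns}

Let $d\geq2$, take the interaction radius as the unit of length, and let $W=[0,L]^d$ with $L\in\NN$. For a pattern $\yy\subset W$ with $n(\yy)$ points, let $a(\yy)$ be the volume of $W\cap\bigcup_iB(y_i,1)$, and let $u(\yy)=V-a(\yy)$ be the uncovered volume. The model is
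\begin{equation}
p(\yy|\theta)\propto\beta^{n(\yy)}e^{w\,u(\yy)},\qquad\theta=(\log\beta,w)\in\RR^2,\qquad t=(n,u),
\label{area}
\end{equation}
with respect to the unit Poisson process. In the planar notation of~\cite{Shadow}, $w=\log\gamma/(\pi r^2)$.

Here the union of the balls is clipped to the window. The formula displayed in~\cite{Shadow} uses the volume $a^\circ(\yy)$ of the whole union. We call that version the {\it unclipped} model, and say explicitly when a result covers it.

The transition takes place on the curve $\beta=w$. The next statement is a finite-window form of the known coexistence of liquid and vapour.

\begin{prop}
\label{propPhases}
The clipped and unclipped models have the same pressure $\psi$, and both satisfy $|\psi_L/V-\psi|\leq C/L$ on compact sets. There are $s_0,c_0>0$, depending only on $d$, with the following properties. On $(s_0,\infty)$, the function $f(s)=\psi(\log s,s)$ is analytic, and there is a continuous function $m$ such that, with $R(s)=sf'(s)$,
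\begin{equation}
|R(s)-s|\leq e^{-c_0s},\qquad|m(s)-s|\leq e^{-c_0s}.
\label{close}
\end{equation}
Put $\rho_\pm=(R\pm m)/2$ and $\tau_\pm(s)=(\rho_\pm,\rho_\mp/s)$. If $\beta=w=s_L\to s>s_0$, then the law of $t(\XX)/V$ in the clipped model converges to $\frac12(\delta_{\tau_+(s)}+\delta_{\tau_-(s)})$.
\end{prop}

\subsubsection{Limit of the posterior}

Suppose that $n(\yy)/V\to\rho$ and $a(\yy)/V\to\alpha$, so that $\tau=(\rho,1-\alpha)$. Define
\begin{equation*}
\cC=\{\lambda\tau_+(s)+(1-\lambda)\tau_-(s):\ s>s_0,\ 0<\lambda<1\}.
\end{equation*}
Let $s_1$ be a large constant depending only on $d$. The data are called {\it strongly clustered} if
\begin{equation}
\bar s:=\rho/\alpha\geq s_1\qquad\mbox{and}\qquad\min(\alpha,1-\alpha)\geq e^{-c_0\bar s/4}.
\label{clustered}
\end{equation}
In this case we put $b=e^{-c_0\bar s/2}$, and $s_1$ is such that $2b\leq\min(\alpha,1-\alpha)$. The ratio $\bar s$ is the number of points per unit of covered volume. Once it is large, \eqref{clustered} excludes only an exponentially small proportion of the values of $\alpha$.

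For a stationary ergodic point process, \eqref{data} holds almost surely. Then $\rho$ is the intensity and $\alpha$ is the value at $1$ of the empty space function. Consider a Neyman--Scott process with parent intensity $\varkappa$ and a Poisson number, of mean $\mu$, of offspring within distance $r_0$ of each parent. If $\omega$ is the volume of the unit ball, then $\rho=\varkappa\mu$ and
\begin{equation*}
1-e^{-\varkappa\omega(1-e^{-\mu})}\leq\alpha\leq1-e^{-\varkappa\omega(1+r_0)^d}.
\end{equation*}
The lower bound is obtained by keeping one point in each non-empty cluster. Hence~\eqref{clustered} holds for all large $\mu$.

\begin{thm}
\label{thmArea}
Consider the clipped model~\eqref{area}.
\begin{enumerate}
\item The set $\cC$ is open, and each of its points determines $(s,\lambda)$. Strongly clustered data have $\tau\in\cC$, with $|s-\bar s|\leq b$ and $|\lambda-\alpha|\leq b$.
\item Let $\tau\in\cC$. Then (A) and (B) hold with $\theta^*=(\log s,s)$ and the phases $\tau_\pm(s)$. In particular, the posterior law of the probability of the liquid phase $\tau_+$ converges to ${\rm Beta}(\lambda,1-\lambda)$.
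\item Let $\tau\in\cC$. Then $I=\rho/s^2+f''(s)$ is positive, and there are $\widehat s_L\to s$ such that the posterior law of
\begin{equation*}
\xi=\sqrt{IV}\,\big(\sqrt{\beta w}-\widehat s_L\big),\qquad\eta=m(s)\,V\log(\beta/w)
\end{equation*}
converges in total variation to the law with density
\begin{equation}
\frac{e^{-\xi^2/2}}{\sqrt{2\pi}}\times\frac{\sin\pi\lambda}{\pi}\,\frac{e^{\lambda\eta}}{1+e^{\eta}}.
\label{limit}
\end{equation}
\end{enumerate}
\end{thm}

The variables $\xi,\eta$ are defined for $w>0$, an event whose posterior probability tends to one. The two parameters are meant to describe the abundance and the attraction of the points. For strongly clustered data they coincide up to $O(1/V)$, whatever mechanism produced the pattern, and both are close to $n(\yy)/a(\yy)$.

\subsubsection{Patterns produced by the fitted model}

The fitted model matches the observed statistics on average. The next result shows how rarely a realisation does.

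\begin{thm}
\label{thmGap}
For strongly clustered data, there are $c,\delta>0$ and a neighbourhood $U$ of $\theta^*$ such that the following holds for large $L$.
\begin{enumerate}
\item In the clipped model, the posterior probability of $U$ is at least $1-e^{-cV}$, and
\begin{equation*}
\sup_{\theta\in U}\PP_\theta\big(b\leq a(\XX)/V\leq1-b\big)\leq e^{-cL^{d-1}}.
\end{equation*}
\item In the clipped model,
\begin{equation*}
\sup_{\theta\in\RR^2}\PP_\theta\big(|t(\XX)-t(\yy)|\leq\delta V\big)\leq e^{-cL^{d-1}}.
\end{equation*}
\item There is $\alpha_0>0$, depending only on $d$, such that (ii) also holds in the unclipped model if $\alpha\leq\alpha_0$.
\end{enumerate}
\end{thm}

Thus a pattern simulated from the clipped posterior covers almost all of the window or almost none of it.

\subsubsection{Consequences for posterior sampling}

Rejection ABC keeps the prior draws whose simulated statistics fall within a tolerance of $t(\yy)$. Nearest neighbour ABC~\cite{BCG} makes $n_L$ draws and keeps the $k_L$ closest ones. The auxiliary variable method~\cite{MPRB} and ABC Shadow need a draw from $p(\cdot|\theta)$ at each round. In the experiments of~\cite{Shadow}, a Metropolis--Hastings dynamics provides it.

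\begin{cor}
\label{corABC}
Consider the clipped model and strongly clustered data.
\begin{enumerate}
\item Rejection ABC with Euclidean tolerance at most $\delta V$ needs on average at least $e^{cL^{d-1}}$ simulations per accepted draw.
\item Run nearest neighbour ABC with a fixed norm, $k_L\geq1$, $k_L/n_L\to0$ and $\log n_L=o(L^{d-1})$. Assume that the support of the prior contains the Poisson parameter $(\log\rho,0)$, and that $\bar s\min(\alpha,1-\alpha)$ exceeds a constant depending on the norm. With probability tending to one, no returned value lies in $U$.
\item For each $\theta$, take a Markov chain preserving $p(\cdot|\theta)$ that adds, deletes or moves at most one point per step. For some $c'>0$, its worst-case total variation mixing time exceeds $e^{c'L^{d-1}}$, with posterior probability tending to one.
\end{enumerate}
\end{cor}

In (ii) the statistics are sufficient and the simulations are exact. The output and the posterior nevertheless end up on disjoint sets.

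\subsection{Potts and autologistic fields}

Let $\yy$ be a colouring of $\{1,\ldots,L\}^d$ with $q$ colours, and let $V=L^d$ with $d\geq2$. Let $t_0$ count the neighbouring pairs of equal colour, and let $t_j$ count the sites of colour $j$. The Potts model with free boundary is~\eqref{model} with $t=(t_0,\ldots,t_{q-1})$. Its parameters are a coupling and $q-1$ fields. The case $q=2$ is the autologistic model.

For a coupling $J$ above the critical value $J_c$, let $e(J)$ be the derivative of the zero-field pressure. Let $m(J)$ be the percolation probability of the associated random-cluster model.

\begin{cor}
\label{corPotts}
Let $d=2$ or $q=2$. Suppose that, for some $J>J_c$ and some $\lambda_1,\ldots,\lambda_q>0$,
\begin{equation*}
t_0(\yy)/V\to e(J),\qquad t_j(\yy)/V\to\frac{1-m(J)}q+m(J)\lambda_j\quad(1\leq j\leq q).
\end{equation*}
Then Theorem~\ref{thmDir} applies with $\theta^*=(J,0,\ldots,0)$, the $i$th phase being dominated by colour $i$.
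\end{cor}

No large constant appears here. For a planar binary image, the first condition says that the limiting proportion of disagreeing neighbours lies strictly between $0$ and its critical value $(2-\sqrt2)/4\approx0.146$. The second says that each colour occupies a proportion larger than $(1-m(J))/2$.

\subsection{Random graphs}

Consider graphs on $L$ vertices, put $V=L^2$, and let $t/V$ be the pair of the edge and triangle homomorphism densities. Write
\begin{equation*}
\phi_\theta(x)=\theta_1x+\theta_2x^3-\tfrac12[x\log x+(1-x)\log(1-x)],\qquad0\leq x\leq1 .
\end{equation*}
Along a curve in the half-plane $\theta_2>0$, this function has exactly two maximisers~\cite{RY}.

\begin{cor}
\label{corGraph}
Let $\theta^*$ lie on this curve, with maximisers $x_1\neq x_2$, and put $\tau_i=(x_i,x_i^3)$. If $t(\yy)/V\to\lambda\tau_1+(1-\lambda)\tau_2$ with $0<\lambda<1$, then Theorem~\ref{thmDir} applies.
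\end{cor}

\section{Conclusion and perspectives}

First-order transitions are exceptional among parameters, but they attract open sets of data. Under (A) and (B), the posterior then has a limit that depends only on the position of the data between the phases. For the clipped area-interaction process, strong clustering is enough to produce this situation. A narrow posterior is then no evidence of a good fit, and simulated statistics should be compared with the observed ones in distribution, not only in mean.

Two limitations remain. First, $s_0$ and $s_1$ come from a contour expansion and are large. We do not claim that the galaxy pattern of~\cite{Shadow} satisfies~\eqref{clustered}, and we have not extended Theorem~\ref{thmArea} down to the critical point. Second, for the unclipped model we prove Proposition~\ref{propGen} and Theorem~\ref{thmGap}(iii), but no limit law. Its boundary favours the vapour, so we expect that law to involve the shape of a macroscopic droplet.

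\section*{Appendix: proof of the results}

A standard fact is used repeatedly. Convex functions that converge pointwise on an open set converge locally uniformly, and they are locally Lipschitz with a common constant. This applies to $\psi_L/V$. The constants $c,C>0$ may change from line to line.

\subsection*{Proof of Theorem~\ref{thmDir}}

{\it Localisation.} Fix a closed ball $B\subset\Theta$ centred at $\theta^*$. By (A), $\ell_L\leq\ell_L(\theta^*)-cV$ on its boundary for large $L$. By concavity, the same holds outside $B$. On a smaller ball, $\ell_L\geq\ell_L(\theta^*)-cV/2$. So the posterior mass outside $B$ is $O(e^{-cV/2})$.

Since $B$ is arbitrary, the posterior concentrates on balls whose radii tend to zero. As the prior is continuous and positive at $\theta^*$, replacing it by the uniform law on $B$ changes the posterior by $o(1)$ in total variation. We make this replacement. It now suffices to prove the three statements conditionally on $x=x_L$, for each deterministic sequence $x_L$ converging to the projection of $\theta^*$.

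{\it Conditional limit.} By (B), there is a pure sequence $\theta_L\to\theta^*$ with $\theta_L\in x_L+H$ and phase probabilities bounded away from zero. Passing to a subsequence, assume that $\pi_i(\theta_L)\to\nu_i>0$. For $\eta\in H$, the quantity
\begin{equation*}
\log\EE_{\theta_L}e^{2\la\eta,t/V\ra}=\psi_L(\theta_L+2\eta/V)-\psi_L(\theta_L)
\end{equation*}
is bounded. Hence $e^{\la\eta,t/V\ra}$ is uniformly integrable, and
\begin{equation*}
G_L(\eta):=\ell_L(\theta_L+\eta/V)-\ell_L(\theta_L)\longrightarrow G(\eta):=\la\eta,\tau\ra-\log\sum_i\nu_ie^{\la\eta,\tau_i\ra}.
\end{equation*}
For the same reason, the sequence $\theta_L+\eta/V$ is pure and
\begin{equation*}
\pi_i(\theta_L+\eta/V)\longrightarrow p_i(\eta):=\frac{\nu_ie^{\la\eta,\tau_i\ra}}{\sum_j\nu_je^{\la\eta,\tau_j\ra}}.
\end{equation*}

The point $\tau$ is in the relative interior of the simplex, so $G(\eta)\leq C-c|\eta|$ on $H$. The $G_L$ are concave, vanish at $0$, and converge uniformly on a large sphere. They therefore satisfy a bound of the same form for large $L$. By dominated convergence, the conditional law of $\eta=V(\theta-\theta_L)$ converges in total variation to the law with density proportional to $e^G$, and its mean stays bounded. This proves (iii), with $\bar\theta_L(x)$ the conditional mean.

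The map $\eta\mapsto(\log(p_i/p_q))_{i<q}$ is an affine bijection from $H$ onto $\RR^{q-1}$. Lebesgue measure in these log-ratios equals $dp_1\cdots dp_{q-1}/(p_1\cdots p_q)$. Since $\sum_i\lambda_i=1$, we also have $e^G\propto\prod_ip_i^{\lambda_i}$. The limit law of $(p_i)$ thus has density proportional to $\prod_ip_i^{\lambda_i-1}$, whatever the subsequence. This proves (i). Statement (ii) follows from purity and from $\EE p_i=\lambda_i$.

{\it The last assertion.} Let $\theta_L$ maximise $\ell_L$ on $(\theta'_L+H)\cap B$. By (A), $\theta_L\to\theta^*$. For large $L$ the maximiser is interior, so $\EE_{\theta_L}t-t(\yy)$ is orthogonal to $H$. If $(\nu_i)$ is a limit point of $(\pi_i(\theta_L))$, purity and uniform integrability show that $\sum_i(\nu_i-\lambda_i)\tau_i$ is orthogonal to $H$. This vector belongs to $H$, so it vanishes. Affine independence gives $\nu_i=\lambda_i>0$. \qed

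\subsection*{Proof of Proposition~\ref{propGen}}

The two subgradient inequalities give
\begin{equation*}
\ell_L(\theta)-\ell_L(\theta^*)\leq-\lambda_0V|\la e,\theta-\theta^*\ra|+CL^{d-1}.
\end{equation*}
Within distance $1/L$ of $\theta^*$, the left side is at least $-CL^{d-1}$, and the prior mass of this set is at least a negative power of $L$. So the posterior probability of $|\la e,\theta-\theta^*\ra|>x$ is at most $\exp(CL^{d-1}-\lambda_0Vx)$. This gives the first estimate. The second follows by integrating
\begin{equation*}
\frac d{d\lambda}\EE^\lambda\la e,\theta-\theta^*\ra=V\,{\rm Var}^\lambda\la e,\theta\ra .
\end{equation*}
\qed

\subsection*{Proof of Proposition~\ref{propPhases}}

Cut a cube of side $jL$ into $j^d$ cubes of side $L$. The uncovered volume differs by at most $Cj^dL^{d-1}$ from the sum of the uncovered volumes computed separately in each of them. Hence $|\psi_{jL}-j^d\psi_L|\leq C|w|j^dL^{d-1}$. Comparing two sides through a common multiple proves the convergence of $\psi_L/V$ and its rate. The unclipped case follows from $0\leq a^\circ-a\leq CL^{d-1}$.

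The rest of the proof uses the classical contour method~\cite{Ruelle,BKL}. We give the details because we need a free boundary and uniformity in the activity.

{\it Two-type representation.} Use the reference measure $\sum_nd\xx/n!$, which is a constant multiple of the Poisson law. Expanding $e^{wu}$ gives, for $w>0$,
\begin{equation*}
e^{\psi_L(\theta)}=\Xi(\beta,w):=\sum_{n,n'\geq0}\frac{\beta^nw^{n'}}{n!\,n'!}\int_{W^n}\int_{W^{n'}}\1\{|x_i-x'_j|>1\mbox{ for all }i,j\}\,d\xx'\,d\xx .
\end{equation*}
Thus $\XX$ is the set of the $+$ points in a process with two types, whose law is also denoted by $\PP_\theta$. Let $N_\pm$ be the numbers of points of each type, $N=N_++N_-$ and $M=N_+-N_-$. Given $\XX$, the number $N_-$ is Poisson with mean $wu(\XX)$. Write $\PP_s,\EE_s$ when $\beta=w=s$. For $\beta=se^h$ and $w=se^{-h}$,
\begin{equation}
\Xi(\beta,w)=\Xi(s,s)\,\EE_se^{hM},\qquad\frac{d\PP_\theta}{d\PP_s}=\frac{e^{hM}}{\EE_se^{hM}}.
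\label{tilt}
\end{equation}

{\it Contours.} Put $K=\lceil2\sqrt d\rceil$ and cut $W$ into cells of side $1/K$. Distances between cells are $\ell^\infty$ distances between their indices. Cells at distance one are adjacent, and connectedness refers to this adjacency. Points in equal or adjacent cells have the same type. So a configuration defines spins $\sigma_v\in\{0,+1,-1\}$, where $0$ means that the cell $v$ is empty, with no opposite spins in adjacent cells. Such a $\sigma$ is called admissible.

A cell is {\it bad} if it is within distance $K$ of an empty cell, and {\it good} otherwise. The components of the bad set are the {\it contours}. An admissible $\sigma$ with exactly one contour is {\it elementary}. It is determined by its values on the contour, because good cells and their neighbours are occupied. Two sets of cells are {\it compatible} if they are disjoint and not adjacent.

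\begin{lem}
\label{lemProd}
Each admissible $\sigma\not\equiv0$ is a product $\varsigma\prod_\Gamma\sigma^\Gamma$ over its contours, where $\varsigma=\pm1$ and $\sigma^\Gamma$ is elementary with contour $\Gamma$. Each $\sigma^\Gamma$ is unique up to sign. Conversely, a product of elementary configurations with compatible contours is admissible and has these contours.
\end{lem}

\begin{proof}
The converse is immediate, since admissibility means $\sigma_v\sigma_{v'}\geq0$ for adjacent cells and the zero sets add up. On a contour $\Gamma$, the other factors are constant signs. This gives uniqueness.

For existence, let $\Gamma$ be a contour and $\Delta$ a component of its complement. The union of the closed cells of $\Delta$ and the union of all the other closed cells are connected sets that cover $W$. A cube is unicoherent, so their intersection is connected. The cells meeting this intersection are those of $\Delta$ adjacent to $\Gamma$, which are good, and those of $\Gamma$ adjacent to $\Delta$. They are all occupied and they form a connected set. Hence they have a common spin.

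Let $\sigma^\Gamma$ equal this spin on $\Delta$, for each $\Delta$, and equal $\sigma$ on $\Gamma$. It is elementary with contour $\Gamma$. The configurations $\sigma$ and $\prod_\Gamma\sigma^\Gamma$ agree up to a sign on each contour and on each good cell. Two adjacent cells that are not in one contour are both occupied, so all these signs coincide.
\end{proof}

Up to a null set, the exclusion between the types can only involve cells of opposite spins at distance at most $K$. The box spanned by two such cells contains an empty cell, so it lies in one contour. Given $\sigma$, the integral over the points therefore factorises over the contours and the good cells. Each good cell contributes $Q(s)=e^{s/K^d}-1$. Denote the contribution of a contour by $I_s(\Gamma,\sigma)$. It depends only on the spins in $\Gamma$, and it is unchanged when they are all reversed. By Lemma~\ref{lemProd},
\begin{equation}
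\Xi(s,s)=2\,Q(s)^{K^dV}\sum_{\cG}\prod_{\Gamma\in\cG}\zeta_s(\Gamma),\qquad
\zeta_s(\Gamma)=\frac1{2\,Q(s)^{|\Gamma|}}\sum_\sigma I_s(\Gamma,\sigma).
\label{polymer}
\end{equation}
Here $\cG$ runs over the compatible families of connected sets of cells, and $\sigma$ over the elementary configurations with contour $\Gamma$. The empty configuration is also counted correctly.

Let $s$ be complex, with $\Re s$ large and $|\Im s|<1$. Each occupied cell contributes at most $Q(|s|)\leq6|Q(s)|$ to $|I_s|$. At least $|\Gamma|/(2K+1)^d$ cells of $\Gamma$ are empty, and there are at most $3^{|\Gamma|}$ choices of $\sigma$. So there is $\kappa=\kappa(d)\in(0,K^{-d})$ such that
\begin{equation}
|\zeta_s(\Gamma)|\leq e^{-\kappa|\Gamma|\Re s}.
\label{peierls}
\end{equation}

At most $C^j$ connected sets of size $j$ contain a given cell. For large $\Re s$, it follows that
\begin{equation*}
\sum_{\Gamma'\not\sim\Gamma}|\zeta_s(\Gamma')|\,e^{(1+\kappa\Re s/2)|\Gamma'|}\leq|\Gamma|,
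\end{equation*}
where $\not\sim$ denotes incompatibility. Under this condition, the theorem of Koteck\'y and Preiss~\cite{KP} states the following. The logarithm of the sum over $\cG$ in~\eqref{polymer} equals $\sum_\cK\Phi_s(\cK)$, where $\cK$ runs over the families that are connected for $\not\sim$. The term $\Phi_s(\cK)$ depends holomorphically on the weights of the members of $\cK$, and on no other weight. With $\|\cK\|=\sum_{\Gamma'\in\cK}|\Gamma'|$,
\begin{equation}
\sum_{\cK\not\sim\Gamma}|\Phi_s(\cK)|\,e^{\kappa\|\cK\|\Re s/2}\leq|\Gamma| .
\label{kp}
\end{equation}
The same holds when some weights are set to zero.

The weights of the contours that do not touch the boundary are translation invariant and independent of $L$. By~\eqref{kp}, the holomorphic functions
\begin{equation}
f_L(s)=V^{-1}\log\Xi(s,s)
\label{fL}
\end{equation}
converge locally uniformly on the half-strip, and so do their derivatives. Their limit satisfies $|f(s)-s|\leq Ce^{-\kappa\Re s/2}$. Cauchy's estimate gives $|R(s)-s|\leq Cse^{-\kappa s/2}$. Moreover, under $\PP_{s_L}$ with $s_L\to s$, the mean of $N/V$ tends to $R(s)$ and its variance tends to zero. We set $c_0=\kappa/8$.

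{\it Conditional structure.} From now on $s$ is real. Fix the sign of each $\sigma^\Gamma$ so that it has at least as many $+1$ as $-1$ spins. Under $\PP_s$, the sign $\varsigma$ is then uniform. The family $\cG$ of the contours has the law given by~\eqref{polymer}, so that for distinct compatible sets
\begin{equation}
\PP_s(\Gamma_1,\ldots,\Gamma_j\in\cG)=\prod_i\zeta_s(\Gamma_i)\exp\Big[-\sum_{\cK:\ \cK\not\sim\Gamma_i\ {\rm for\ some}\ i}\Phi_s(\cK)\Big]\leq\prod_i\zeta_s(\Gamma_i).
\label{corr}
\end{equation}
The inequality holds because the exponential is the ratio of a restricted sum to the full sum in~\eqref{polymer}.

The content of a contour consists of $\sigma^\Gamma$ and the locations of its points. Given $\cG$, the contents of the contours and the locations in the good cells are independent. Given $\sigma$ and the points in the other cells, the number $n_v$ of points in an occupied cell is a Poisson variable of parameter at most $s$, conditioned to be positive. So $\EE_s[n_v|\sigma]\leq1+s$, and $\EE_s[n_v^2|\sigma]$ is locally bounded in $s$.

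Let $D(\Gamma)=\Gamma\cup\{v:\sigma^\Gamma_v\neq1\}$. If $|\Gamma|\leq KL/2$, the complement of the bounding box of $\Gamma$ is connected and contains most of the cells, so $D(\Gamma)$ lies in this box. In all cases, $v\in D(\Gamma)$ implies that all of $\Gamma$ is within distance $2|\Gamma|$ of $v$. Let $D_l$ be the union of the $D(\Gamma)$ over the contours of size larger than $l$. By~\eqref{peierls} and~\eqref{corr}, for $s_0$ large,
\begin{equation}
\PP_s(v\in D_l)\leq\sum_{j>l}(4j+1)^dC^je^{-\kappa sj}\leq e^{-\kappa s(l+1)/2}.
\label{defect}
\end{equation}

\begin{lem}
\label{lemLLN}
There is a continuous function $m$ satisfying~\eqref{close} such that $\varsigma M/V\to m(s)$ in $\PP_{s_L}$-probability whenever $s_L\to s>s_0$.
\end{lem}

\begin{proof}
We have $\varsigma M=\sum_vn_v\prod_\Gamma\sigma_v^\Gamma$. Fix $l$ and call a contour small if its size is at most $l$. Let $X_v=0$ if $v$ lies in a contour that is not small, and $X_v=n_v\prod_{\Gamma\ {\rm small}}\sigma^\Gamma_v$ otherwise. Then $X_v$ equals the term of index $v$ in $\varsigma M$ unless $v\in D_l$. Given $\cG$, two variables $X_v$ at distance more than $4l$ are independent. So $V^{-1}\sum_v(X_v-\EE[X_v|\cG])\to0$ in $L^2$.

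Let $\varphi_v$ be the value of $\EE[X_v|\cG]$ at the family obtained by keeping only the small contours of $\cG$. It is bounded by $1+s_L$, and it equals $\EE[X_v|\cG]$ unless $v\in D_l$. It depends only on the small contours within distance $2l$ of $v$. Hence it is a linear combination of boundedly many indicators $\1\{\Gamma_1,\ldots,\Gamma_j\in\cG\}$. Away from the boundary, the coefficients are translation invariant and continuous in the activity.

By~\eqref{kp} and~\eqref{corr}, the expectations of these indicators converge to translation invariant limits as $s_L\to s$ and the distance to the boundary grows. For the same reason, their covariances tend to zero, uniformly in $L$, as their mutual distance grows. Therefore $V^{-1}\sum_v\varphi_v$ converges in $L^2$ to a constant $m_l(s)$ that does not depend on the sequence $s_L$. By~\eqref{defect},
\begin{equation*}
\limsup_L\EE_{s_L}|\varsigma M/V-m_l(s)|\leq C(1+s)e^{-\kappa s(l+1)/2}.
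\end{equation*}
Thus $m_l(s)$ is a Cauchy sequence, and its limit $m(s)$ has the required property. Since the convergence holds along every sequence $s_L\to s$, the function $m$ is continuous. Finally $|N-\varsigma M|\leq2\sum_{v\in D_0}n_v$, so $|m(s)-R(s)|\leq C(1+s)e^{-\kappa s/2}$. This gives~\eqref{close} for $s_0$ large.
\end{proof}

Under $\PP_{s_L}$, the pair $(N_+,N_-)/V$ is therefore asymptotically $(\rho_+,\rho_-)$ or $(\rho_-,\rho_+)$, according to $\varsigma$. The conditional Poisson law of $N_-$ gives $(N_--s_Lu)/V\to0$ in probability. This proves Proposition~\ref{propPhases}. \qed

\subsection*{Proof of Theorem~\ref{thmArea}}

Let $\tau=\lambda\tau_+(s)+(1-\lambda)\tau_-(s)$, $\theta^*=(\log s,s)$ and $m=m(s)$. By the definition of $\tau_\pm$,
\begin{equation}
\rho=\rho_-+\lambda m,\qquad\rho+s(1-\alpha)=R(s),\qquad\rho-s(1-\alpha)=(2\lambda-1)m .
\label{lever}
\end{equation}

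{\it Along the curve.} Put $\rho_L=n(\yy)/V$, $\alpha_L=a(\yy)/V$ and
\begin{equation*}
g_L(S)=\rho_L\log S+(1-\alpha_L)S-f_L(S).
\end{equation*}
Near $s$, the functions $g_L$ converge with their derivatives to a function $g$. We have $g'(s)=0$ by~\eqref{lever}, and $g''(s)=-I$.

By Proposition~\ref{propPhases}, each neighbourhood of $\tau_-$ contains $t/V$ with $\PP_{\theta^*}$-probability at least $1/3$ for large $L$. Hence $\psi(\theta)\geq\psi(\theta^*)+\la\tau_-,\theta-\theta^*\ra$. On the curve, this says that $f(S)-\rho_-\log S-S\rho_+/s$ is minimal at $S=s$. So $f''(s)+\rho_-/s^2\geq0$, and $I\geq\lambda m/s^2>0$. Consequently $g_L'$ has a zero $\widehat s_L\to s$. Put $\widehat\theta_L=(\log\widehat s_L,\widehat s_L)$.

{\it Across the curve.} Write $\beta=Se^h$ and $w=Se^{-h}$. By~\eqref{tilt},
\begin{equation}
\begin{split}
\ell_L(\theta)-\ell_L(\widehat\theta_L)={}&V[g_L(S)-g_L(\widehat s_L)]\\
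&+V[\rho_Lh+S(1-\alpha_L)(e^{-h}-1)]-\log\EE_Se^{hM}.
\end{split}
\label{split}
\end{equation}
By~\eqref{lever}, the second term is $Vh[(2\lambda-1)m+o(1)]$ as $L\to\infty$ and $\theta\to\theta^*$. Choose $m'$ strictly between $|2\lambda-1|m$ and $m$. Lemma~\ref{lemLLN} gives $\EE_Se^{hM}\geq\frac13e^{m'|h|V}$ for all $S$ near $s$ and all large $L$. Hence, in a fixed neighbourhood of $\theta^*$,
\begin{equation}
\ell_L(\theta)-\ell_L(\widehat\theta_L)\leq\log3-cV(S-\widehat s_L)^2-cV|h| .
\label{dom}
\end{equation}
By concavity in $\theta$, each small ball $U$ centred at $\theta^*$ has a constant $c_U>0$ such that, for large $L$,
\begin{equation}
\ell_L(\theta)-\ell_L(\widehat\theta_L)\leq-c_UV|\theta-\widehat\theta_L|,\qquad\theta\notin U .
\label{far}
\end{equation}

{\it Proof of (ii).} Dividing~\eqref{far} by $V$ and passing to the limit gives (A). The line $H$ is spanned by $(s,-1)$, while the curve $\beta=w$ has tangent $(1,s)$ at $\theta^*$. So each line $\theta'_L+H$ meets the curve at a point $\theta_L\to\theta^*$. Proposition~\ref{propPhases} now gives (B).

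{\it Proof of (iii).} Fix $\xi$ and $\eta$, so that $S=\widehat s_L+\xi/\sqrt{IV}$ and $h=\eta/(2mV)$. By~\eqref{fL}, $\EE_Se^{2|h|N}$ is bounded. Lemma~\ref{lemLLN} therefore gives $\EE_Se^{hM}\to\cosh(\eta/2)$, and~\eqref{split} converges to
\begin{equation*}
-\frac{\xi^2}2+\Big(\lambda-\frac12\Big)\eta-\log\cosh\frac\eta2=-\frac{\xi^2}2+\log\frac{2e^{\lambda\eta}}{1+e^\eta}.
\end{equation*}
By (A), the posterior mass outside $U$ tends to zero. The prior density in the coordinates $(S,h)$ is continuous and positive at $(s,0)$, and~\eqref{dom} provides an integrable bound. Dominated convergence and $\int e^{\lambda\eta}(1+e^\eta)^{-1}d\eta=\pi/\sin\pi\lambda$ give~\eqref{limit}.

{\it Proof of (i).} By (A), $\tau$ determines $s$, and then $\lambda$. A pair $(\rho,1-\alpha)$ belongs to $\cC$ exactly when $g'(s)=0$ and $\rho_-(s)<\rho<\rho_+(s)$ for some $s>s_0$. Since $I>0$ and $\rho_\pm$ are continuous, the implicit function theorem shows that $\cC$ is open.

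Now assume~\eqref{clustered}. The equation $g'(s)=0$ reads $\alpha(\bar s-s)=R(s)-s$. For $s_1$ large, $\alpha b\geq e^{-3c_0\bar s/4}>e^{-c_0(\bar s-1)}$. By~\eqref{close} and the intermediate value theorem, there is a solution with $|s-\bar s|\leq b$. The number $\lambda=(\rho-\rho_-)/m$ satisfies $|\lambda-\alpha|\leq(b+2e^{-c_0s})/m\leq b$, so it lies in $(0,1)$. \qed

\subsection*{Proof of Theorem~\ref{thmGap}}

We start with an estimate of surface order. Splitting the contours by size is a usual device in the study of phase separation; see~\cite{BIV}.

\begin{lem}
\label{lemSurf}
There is $c_1=c_1(d)>0$ such that, for $S>s_0$ and $x\geq e^{-c_0S}$,
\begin{equation*}
\PP_S\big(\min(a,u)\geq xV\big)\leq\exp\big(-c_1S\,x^{1-1/d}L^{d-1}\big)
\end{equation*}
for all large $L$, locally uniformly in $S$.
\end{lem}

\begin{proof}
If $\varsigma=1$, each cell outside $D_0$ contains a $+$ point and is covered. If $\varsigma=-1$, all the $+$ points lie in $D_0$. In both cases $\min(a,u)\leq3^d|D_0|$.

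In the grid, a set $A$ of at most half of the cells has at least $c|A|^{1-1/d}$ boundary edges~\cite{BoL}. The boundary edges of $\{\sigma^\Gamma=-1\}$ end in empty cells of $\Gamma$. Hence $|D(\Gamma)|\leq C|\Gamma|^{d/(d-1)}$, and the event in question implies
\begin{equation*}
\sum_{\Gamma\in\cG}|\Gamma|^{d/(d-1)}\geq cxV .
\end{equation*}

Let $j_*=\lceil(1-1/d)\log_2(xV)\rceil$. A contour of size at least $2^{j_*}$ exists with probability at most $CV\exp(-\kappa S2^{j_*}/2)$. For $0\leq j<j_*$, let $T_j$ be the total size of the contours with $2^j\leq|\Gamma|<2^{j+1}$. In the absence of a larger contour, the event implies that for some $j$
\begin{equation*}
T_j\geq z_j:=c\,xV\,2^{-j/(d-1)}\big[(j+1)^{-2}+(j_*-j)^{-2}\big],
\end{equation*}
since the brackets have a bounded sum. Expanding the product over the contours and using~\eqref{corr},
\begin{equation*}
\EE_Se^{\kappa ST_j/2}\leq\prod_{|\Gamma|\geq2^j}\big(1+\zeta_S(\Gamma)e^{\kappa S|\Gamma|/2}\big)\leq\exp\big(Ve^{-\kappa S2^j/4}\big)\leq e^{z_j}.
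\end{equation*}
The last step uses $x\geq e^{-\kappa S/8}$, the term $(j+1)^{-2}$, and that $s_0$ is large. So $\PP_S(T_j\geq z_j)\leq e^{-\kappa Sz_j/4}$. The term $(j_*-j)^{-2}$ gives $z_j\geq c(xV)^{1-1/d}$ for all $j$. Summing over the $O(\log V)$ values of $j$ ends the proof.
\end{proof}

{\it A regular event.} Put $\eps=e^{-c_0s}$. For $s_1$ large we have $\eps\leq b$ and $s\geq8$. Let
\begin{equation*}
\cR=\{|N/V-R(s)|\leq\eps,\ |N_--su|\leq\eps V\}.
\end{equation*}
Chernoff bounds, based on~\eqref{fL} and on the conditional Poisson law of $N_-$, give $\PP_{\theta^*}(\cR^c)\leq e^{-cV}$. This persists in a neighbourhood $U$ of $\theta^*$, with a smaller $c$. Indeed, by the Cauchy--Schwarz inequality and the Lipschitz property of $\psi_L/V$, each event $A$ satisfies
\begin{equation}
\PP_\theta(A)\leq\PP_{\theta^*}(A)^{1/2}e^{C|\theta-\theta^*|V}.
\label{stable}
\end{equation}
On $\cR$, by~\eqref{close},
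\begin{equation}
|M/V-s(2a/V-1)|\leq4\eps,\qquad|N_+/V-sa/V|\leq3\eps .
\label{onR}
\end{equation}
We keep the coordinates $(S,h)$ and take for $U$ a small ball on which $S,w\in[s-1,s+1]$. By Lemma~\ref{lemLLN}, we may also assume that on $U$, for large $L$,
\begin{equation}
\PP_S\big(\varsigma=\pm1,\ |M/V\mp s|\leq2\eps\big)\geq1/3 .
\label{both}
\end{equation}

{\it Proof of (i).} The posterior mass outside $U$ was bounded in the proof of Theorem~\ref{thmDir}. Let $A=\{b\leq a/V\leq1-b\}$. On $A\cap\cR$ we have $|M|/V\leq s-2sb+4\eps\leq s-2\eps$. By~\eqref{both}, $\EE_Se^{hM}\geq\frac13e^{|h|(s-2\eps)V}$. So~\eqref{tilt} gives $\PP_\theta(A\cap\cR)\leq3\PP_S(A)$, and Lemma~\ref{lemSurf} applies with $x=b$.

{\it Proof of (ii).} Take $\delta<\min(b,c_U)/2$. For large $L$, the event $|t-t(\yy)|\leq\delta V$ is contained in $A$, which settles the case $\theta\in U$. For $\theta\notin U$, a change of measure to $\PP_{\widehat\theta_L}$ and~\eqref{far} bound its probability by
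\begin{equation}
\exp\big[\ell_L(\theta)-\ell_L(\widehat\theta_L)+\delta V|\theta-\widehat\theta_L|\big]\leq\exp\big[-c_UV|\theta-\widehat\theta_L|/2\big].
\label{outside}
\end{equation}

{\it Proof of (iii).} The unclipped law $\PP_\theta^\circ$ is obtained from $\PP_\theta$ by the weight $e^{-w(a^\circ-a)}$. Its density is at most $e^{C|w|L^{d-1}}$. So~\eqref{outside} still settles the case $\theta\notin U$, and $\cR^c$ is still negligible on $U$. It remains to bound $\PP^\circ_\theta(A'\cap\cR)$ for $\theta\in U$, where $A'=\{\alpha/2\leq a/V\leq2\alpha\}$ and $\alpha\leq1/5$. We have
\begin{equation}
\PP_\theta^\circ(A'\cap\cR)\leq\EE_S[e^{hM};A'\cap\cR]/Z,\qquad Z=\EE_Se^{hM-w(a^\circ-a)} .
\label{unclipped}
\end{equation}
By~\eqref{onR}, $-s+2\eps\leq M/V\leq-s+5s\alpha\leq0$ on $A'\cap\cR$.

There is $C_1=C_1(d)$ such that $w(a^\circ-a)\leq C_1sL^{d-1}$. If $h>2C_1/L$, then~\eqref{both} gives
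\begin{equation*}
Z\geq\tfrac13\exp[h(s-2\eps)V-C_1sL^{d-1}]\geq\tfrac13\exp[C_1sL^{d-1}/2].
\end{equation*}
The numerator in~\eqref{unclipped} is at most one, so this case is settled.

Now let $h\leq2C_1/L$. When $\varsigma=-1$, the difference $a^\circ-a$ is at most $3^d$ times the number of cells of $D_0$ within Euclidean distance $1$ of the boundary. By~\eqref{defect} and Markov's inequality,
\begin{equation*}
\PP_S\big(\varsigma=-1,\ w(a^\circ-a)>\eps L^{d-1}\big)\leq Cse^{-\kappa s/2}/\eps\leq1/12
\end{equation*}
for $s_1$ large. With~\eqref{both}, this gives $Z\geq\frac14\exp[-hsV-2\eps|h|V-\eps L^{d-1}]$. Use the lower bound on $M$ if $h\leq0$, and the upper bound if $h>0$. Since $2\eps\leq s\alpha$, both cases give
\begin{equation*}
\PP_\theta^\circ(A'\cap\cR)\leq4\exp\big[(12C_1+1)s\alpha L^{d-1}\big]\,\PP_S(A').
\end{equation*}
By Lemma~\ref{lemSurf}, $\PP_S(A')\leq\exp[-c_1S(\alpha/2)^{1-1/d}L^{d-1}]$. This factor dominates when $\alpha$ is below a constant depending only on $d$. \qed

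\subsection*{Proof of Corollary~\ref{corABC}}

Statement (i) follows from Theorem~\ref{thmGap}(ii).

For (ii), under the Poisson parameter the event $|n/V-\rho|>1$ has probability at most $e^{-cV}$. As in~\eqref{stable}, this persists in a neighbourhood of that parameter, which has positive prior mass. Since $0\leq u\leq V$, with probability tending to one a fixed positive proportion of the simulations lie within distance $C_2V$ of $t(\yy)$. The constant $C_2$ depends only on the norm. There are more than $k_L$ such simulations.

A union bound shows that, with probability tending to one, every simulation with $\theta\in U$ has $a/V\notin[b,1-b]$ and satisfies the second inequality in~\eqref{onR}. For such a simulation,
\begin{equation*}
|n/V-\rho|\geq s|a/V-\alpha|-3\eps-b\geq\tfrac12s\min(\alpha,1-\alpha)-4 .
\end{equation*}
If $\bar s\min(\alpha,1-\alpha)$ is large enough, its distance to $t(\yy)$ exceeds $C_2V$, so it is not returned.

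For (iii), Theorems~\ref{thmArea} and~\ref{thmGap} show that, with posterior probability tending to one, $\theta\in U$ and both events $\{a<bV\}$ and $\{a>(1-b)V\}$ have probability at least $1/L$. Start the chain from $\PP_\theta$ conditioned on the less likely one. One step changes $a$ by at most $\omega$, so the chain can only leave this event through $\{b\leq a/V\leq1-b\}$. Within $T$ steps, this has probability at most $TLe^{-cL^{d-1}}$. For $T\leq e^{cL^{d-1}/2}$, the total variation distance to equilibrium is therefore at least $1/2-o(1)$. \qed

\subsection*{Proof of Corollary~\ref{corPotts}}

At zero field, the Potts model is obtained by colouring the clusters of the free random-cluster model independently and uniformly. We use the following known facts, valid for $J>J_c$ when $d=2$ or $q=2$.
\begin{itemize}
\item The free and wired infinite-volume measures coincide, the zero-field pressure is differentiable, and $m$ is positive and continuous~\cite{Grim,BD,Bod06}.
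\item For each $\eps>0$, the free measure on the box has a cluster with at least $(m(J)-\eps)V$ sites, with probability tending to one. See~\cite{Pis,Bod05} for $d\geq3$, and~\cite{CM,BD} for $d=2$.
\item The pressure is strictly convex in the coupling and the fields~\cite{GR}.
\end{itemize}

Let $J_L\to J$. By stochastic monotonicity and the continuity of $m$, the second fact holds along $J_L$. The box measure is dominated by the infinite-volume measure at any larger coupling. So the expected proportion of sites in clusters of more than $l$ sites is at most $m(J)+o(1)$, as $L\to\infty$ and then $l\to\infty$. Hence the largest cluster has $(m(J)+o(1))V$ sites and all the others have $o(V)$ sites, in probability.

By Chebyshev's inequality, the other clusters contribute a proportion $(1-m(J))/q+o(1)$ to each colour. Differentiability of the pressure gives $t_0/V\to e(J)$. Thus $t/V$ converges in law to the uniform distribution on the $q$ affinely independent points
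\begin{equation*}
\tau_i=\Big(e(J),\ \Big(\frac{1-m(J)}q+m(J)\1\{j=i\}\Big)_{1\leq j<q}\Big).
\end{equation*}
The space $H$ consists of the field directions, so (B) is obtained by setting the fields to zero. As in the proof of Theorem~\ref{thmArea}, each $\tau_i$ is a subgradient of $\psi$ at $\theta^*$, and hence so is $\tau$. Strict convexity gives (A). \qed

\subsection*{Proof of Corollary~\ref{corGraph}}

By~\cite{CD}, the pressure exists, and $\psi(\theta)=\max_x\phi_\theta(x)$ for $\theta_2\geq0$. Moreover, under $\PP_{\theta^*}$, the vector $t/V$ lies outside any given neighbourhood of $\{\tau_1,\tau_2\}$ with probability at most $Ce^{-cV}$. Since $t/V$ is bounded, replacing $\theta^*$ by $\theta_L\to\theta^*$ multiplies probabilities by $e^{o(V)}$. So every such sequence is pure, and it remains to check (A).

For $\theta$ near $\theta^*$,
\begin{equation*}
\psi(\theta)\geq\lambda\phi_\theta(x_1)+(1-\lambda)\phi_\theta(x_2)=\psi(\theta^*)+\la\tau,\theta-\theta^*\ra .
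\end{equation*}
Equality requires that both $x_1$ and $x_2$ maximise $\phi_\theta$. These points lie in $(0,1)$, so $\phi'_\theta(x_1)=\phi'_\theta(x_2)=0$. These are two independent linear equations in $\theta$, hence $\theta=\theta^*$. By concavity, $\theta^*$ is the unique global maximiser. \qed

\end{document}
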